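\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_2}
\newcommand{\CF}{\mathcal C_F}
\newcommand{\WW}{\mathbb W_2}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

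\title{Optimal Transport and Wasserstein Barycenter for Contoured Distributions: Rigidity of the Contours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radially contoured distributions are closed under Wasserstein barycenters even though their generator function is arbitrary. We determine which other systems of contours have this property. Let $F$ be any Borel map on $\R^d$, $d\ge2$, and consider all probability densities $\rho(F(x))$ with finite second moment. We assume that one of them is positive almost everywhere. We prove that closure of this family under Wasserstein midpoints, under all barycenters, and under isotropic Gaussian smoothing are equivalent. They hold exactly when, after a translation, $F$ can be replaced by finitely many homogeneous polynomials that generate an algebra containing $\norm{x}^2$ and stable under the Laplacian. Thus a condition on midpoints forces merely measurable contours to be algebraic and equidistant. If $F$ is real-valued and locally Lipschitz, only the radial family remains. In general, there are closed families that do not come from any group of isometries. Two counterexamples show that neither $d\ge2$ nor the positivity assumption can be removed.
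\end{abstract}

\section{Introduction}

The McCann interpolation \cite{McCann} and the Wasserstein barycenter \cite{AC} average probability distributions by moving their mass. A statistical model is compatible with this kind of averaging only if it contains the barycenters of its members, and few such models are known. The classical ones are the Gaussian family and the elliptical families with a fixed generator function \cite{Gelbrich,AC}. Their closure underlies the transport distances between mixture models in \cite{DD,DEN}.

A second kind of model fixes the contours and leaves the generator free. Optimal transport between spherically symmetric laws goes back to \cite{CRT}. Chen and Zhang \cite{CZ} showed that barycenters of radially contoured distributions with different generators and centers are radially contoured; see also \cite{GW}. They also observed numerically that the statement fails for elliptical contours. An exact nonelliptical interpolation is given in \cite{BMR}, and the transport cost between different elliptical families is analyzed in \cite{AR}. Closure has also been studied for location-scatter families \cite{Aldrigo} and for shape constraints on the line \cite{ZM}. These works leave open which feature of concentric spheres is responsible for the radial theorem, and which other contours can take their place.

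In this paper, we answer this question without any regularity assumption on the contours. For a Borel map $F$ on $\R^d$, let $\CF$ be the family of all distributions with a density $\rho(F(x))$ and finite second moment. Suppose that $d\ge2$ and that some member has an almost everywhere positive density. Our main result, Theorem \ref{thm:main}, says that $\CF$ is closed under midpoints if and only if, up to a translation, it is defined by the generators of a \emph{Laplacian algebra}. This means an algebra of polynomials that contains $\norm{x}^2$ and is stable under $\Delta$. The same condition is equivalent to closure under all barycenters, to closure under isotropic Gaussian smoothing, and to an equidistance property of the contours. In particular, the radial theorem rests on equidistance, and symmetry is not needed.

The objects in the answer are known in geometry. Laplacian algebras were introduced by Mendes and Radeschi, who showed that they correspond to partitions of the sphere into equidistant smooth submanifolds \cite{MR1,MR2}. Our equidistance condition is essentially that of the metric measure foliations of Galaz-Garc\'ia, Kell, Mondino and Sosa \cite{GKMS}, who proved that optimal transport lifts from the quotient of such a foliation. The sufficiency of our conditions is close to these works, and we include short direct proofs. The passage from equidistance to polynomials adapts the averaging argument of Lytchak and Radeschi \cite{LR}.

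The main contribution is the necessity, where no foliation is given in advance. We first make the generator oscillate rapidly and show that the oscillations travel exactly along the Monge map. This forces Monge maps to send contours to contours. We then use a volume identity to find a contour that is a single point. Homogeneity about this point yields equidistance.

The rest of the paper is arranged in five sections. Section \ref{sec2} collects the facts about optimal transport that we use. Section \ref{sec3} describes Monge maps inside a family closed under midpoints. Section \ref{sec4} proves the main theorem. Section \ref{sec5} gives examples and shows that both hypotheses are needed, and Section \ref{sec6} discusses what remains open.

\medskip\noindent\textbf{Notation}
\begin{itemize}
\item $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $I_d$ is the identity matrix.
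\item $|A|$ is the Lebesgue measure of $A$. Unless another measure is named, ``a.e.'' and ``null'' refer to it.
\item $\PP(X)$ is the set of probability measures with finite second moment on a metric space $X$. For $\mu\in\PP(\R^d)$, we write $M(\mu)=\int\norm{x}^2\dd\mu$.
\item $T_\#\mu$ is the image of $\mu$ under $T$, and $T_t=(1-t)\Id+tT$.
\item $\gamma_t$ is the density of the Gaussian law $N(0,tI_d)$.
\item A locally integrable vector field $v$ is \emph{curl-free} if $\partial_iv_j=\partial_jv_i$ as distributions.
\end{itemize}

\section{Review of related results}\label{sec2}

For $\mu,\nu\in\PP(\R^d)$, the squared Wasserstein distance $W_2(\mu,\nu)^2$ is the minimum of $\int\norm{x-y}^2\dd\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

\begin{theorem}[Brenier \cite{Brenier}, McCann \cite{McCann}]\label{thm:BM}
Let $\nu=g\dd x$ and $\mu$ belong to $\PP(\R^d)$. The optimal coupling is unique and is induced by a Monge map $T=\nabla\phi$, with $\phi$ convex. Up to $\nu$-null sets, $T$ is the only gradient of a convex function that sends $\nu$ to $\mu$. The curve $\mu_t=(T_t)_\#\nu$ is the only geodesic from $\nu$ to $\mu$, and $\mu_t$ has a density $f_t$ for $t<1$.

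If $\mu=f\dd x$, then the Monge map from $\mu$ to $\nu$ is an almost everywhere inverse of $T$, and
\begin{equation}\label{MA}
f(T(x))\det H(x)=g(x)\qquad\nu\text{-a.e.}
\end{equation}
Here $H$, the Hessian of $\phi$, is the density of the absolutely continuous part of the measure $D^2\phi$.
\end{theorem}

We call $\mu_{1/2}$ the \emph{midpoint} of $\nu$ and $\mu$. If $g>0$ a.e., then $\phi$ is finite on $\R^d$ and $T$ is locally bounded. Applying (\ref{MA}) to $T_t$ gives $f_t(T_t)\le(1-t)^{-d}g$, so
\begin{equation}\label{UI}
\int_{\{f_t>L\}}f_t\dd x\le\nu\{g>(1-t)^dL\}.
\end{equation}
Hence, for fixed $\nu$ and $t_0<1$, the densities $f_t$ with $t\le t_0$ and arbitrary $\mu$ are uniformly integrable. By the Dunford--Pettis theorem, narrow convergence of uniformly integrable densities implies weak convergence in $L^1$.

We also use three standard facts \cite{AGS,Villani}. First, if $\mu^n\to\mu$ in $W_2$, the Monge maps from a fixed absolutely continuous $\nu$ converge in $L^2(\nu)$. If both marginals converge in $W_2$, a subsequence of optimal couplings converges in $W_2$ to an optimal coupling. Second, every geodesic $(\tau_s)$ in $\PP(\R^d)$ comes from an optimal coupling, and therefore
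\begin{equation}\label{moment}
M(\tau_s)=(1-s)M(\tau_0)+sM(\tau_1)-s(1-s)W_2(\tau_0,\tau_1)^2.
\end{equation}
Third, optimal couplings can be chosen to depend measurably on their marginals. Let $\WW$ be the Wasserstein distance on $\PP(\PP(\R^d))$, and let $\Mix(\alpha)=\int\sigma\dd\alpha(\sigma)$. Mixing optimal couplings gives
\begin{equation}\label{mix}
W_2(\Mix\alpha,\Mix\beta)\le\WW(\alpha,\beta).
\end{equation}

A barycenter of $\mu_1,\dots,\mu_N$ with positive weights $\lambda_j$ of sum one is a minimizer of $\mu\mapsto\sum_j\lambda_jW_2(\mu_j,\mu)^2$.

\begin{theorem}[Agueh and Carlier \cite{AC}]\label{thm:AC}
Absolutely continuous measures $\mu_1,\dots,\mu_N\in\PP(\R^d)$ have a unique barycenter. It is the law of $Z=\sum_j\lambda_jX_j$, where the random vectors $X_j\sim\mu_j$ are coupled so as to maximize the second moment of $Z$.
\end{theorem}

\begin{remark}\label{rem:ac}
The pair $(X_1,Z-\lambda_1X_1)$ must be an optimal coupling. Thus $Z=\lambda_1X_1+\nabla\phi(X_1)$ with $\phi$ convex, and the barycenter is absolutely continuous. Translating each $\mu_j$ by $m_j$ translates the barycenter by $\sum_j\lambda_jm_j$.
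\end{remark}

\section{Optimal transport for contoured distributions}\label{sec3}

\begin{definition}[Contoured distribution]
Let $F:\R^d\to\R^k$ be a Borel map. A function is \emph{basic} if it equals $\rho\circ F$ a.e.\ for some Borel function $\rho$. A set is basic if its indicator is. The family $\CF$ consists of all measures in $\PP(\R^d)$ with a basic density. A member is \emph{positive} if its density is positive a.e. We call $F$ \emph{admissible} if $\CF$ has a positive member.
\end{definition}

\begin{remark}
The choice $F(x)=\norm{x}$ gives the radial family. Up to null sets, every sub-$\sigma$-algebra of the Lebesgue sets is generated by some $F$, so the choice of target space is no restriction.
\end{remark}

In this section and the next, $F$ is admissible and $\omega=w\dd x$ is a fixed positive member. Let $\kappa_x$ be the conditional law of $\omega$ given $F=F(x)$. For a.e.\ $x$, we have $\kappa_x\in\PP(\R^d)$ and $F_\#\kappa_x=\delta_{F(x)}$, so
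\begin{equation}\label{proper}
\kappa_z=\kappa_x\quad\text{for $\kappa_x$-a.e.\ }z.
\end{equation}
Define $Ef(x)=\int f\dd\kappa_x$. Since $w$ is basic, $E$ is the conditional expectation given $F$ for Lebesgue measure and for every member of $\CF$. In particular, $E$ is a contraction of $L^1(\R^d)$, it preserves integrals, and $\mu=\Mix(\kappa_\#\mu)$ for $\mu\in\CF$. The basic functions form a closed, hence weakly closed, subspace of $L^1(\R^d)$.

\begin{definition}[Contour measure]
Let $Y\subset\PP(\R^d)$ be the support of $\kappa_\#\omega$. Its elements are the \emph{contour measures}. For $\sigma\in Y$ and $r>0$, put
\[
D_\sigma(x)=W_2(\kappa_x,\sigma),\qquad B_r(\sigma)=\{x\in\R^d:D_\sigma(x)\le r\}.
\]
\end{definition}

The space $(Y,W_2)$ is complete and separable, does not depend on $\omega$, and contains $\kappa_x$ for a.e.\ $x$. In the radial case it consists of $\delta_0$ and the uniform laws on the spheres centered at $0$.

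\begin{proposition}\label{prop:balls}
Each $B_r(\sigma)$ is basic, satisfies $0<|B_r(\sigma)|<\infty$, and its uniform law belongs to $\CF$. Every $\mu\in\CF$ concentrated on $B_r(\sigma)$ satisfies $W_2(\mu,\sigma)\le r$. The measures $\kappa_\#\mu$, with $\mu$ a positive member, are dense in $\PP(Y)$.
\end{proposition}

\begin{proof}
The measure of $B_r(\sigma)$ is positive by the definition of $Y$. The basic sets $S_n=B_r(\sigma)\cap\{w>1/n\}$ have finite measure. Comparison with a Euclidean ball of the same volume gives
\[
c_d|S_n|^{1+2/d}\le\int_{S_n}\norm{x}^2\dd x=\int_{S_n}M(\kappa_x)\dd x\le\big(r+M(\sigma)^{1/2}\big)^2|S_n|.
\]
Letting $n\to\infty$ proves the first claim. The second follows from (\ref{mix}). For the third, approximate a finitely supported measure $\sum_ip_i\delta_{\sigma_i}$ by using the corresponding mixture of uniform laws on the sets $B_r(\sigma_i)$, mixed with a small multiple of $\omega$.
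\end{proof}

Our aim in this section is Theorem \ref{thm:OT}, for which we need three lemmas. The first does not involve $F$. It is a version, for arbitrary densities and localized to arbitrary Borel sets, of the second order stability theorem of De Philippis and Figalli \cite{DF}. Like that theorem, it exploits the concavity properties of the determinant.

\begin{lemma}\label{lem:stab}
Let $\nu=g\dd x\in\PP(\R^d)$ with $g>0$ a.e. Let $f_n$ be uniformly integrable probability densities such that $f_n\dd x\to f\dd x$ in $W_2$. Let $T^n=\nabla\phi_n$ and $T=\nabla\phi$ be the Monge maps from $\nu$ to these measures, with Hessians $H_n$ and $H$. Then, for every Borel set $A$,
\[
f_n\to f\text{ in }L^1(A)\quad\Longleftrightarrow\quad H_n\to H\text{ in $\nu$-measure on }T^{-1}(A).
\]
\end{lemma}

\begin{proof}
We know that $T^n\to T$ in $L^2(\nu)$. By Lusin's theorem, any real Borel function $h$ agrees with a continuous function outside a set of arbitrarily small Lebesgue measure. By uniform integrability, this set has uniformly small mass under $f_n\dd x$ and $f\dd x$. Hence $h(T^n)\to h(T)$ in $\nu$-measure. We apply this to $h=\one_A$ and $h=f$.

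By (\ref{MA}),
\[
q_n:=\frac{f(T^n)}{f_n(T^n)}=\frac{f(T^n)}{f(T)}\cdot\frac{\det H_n}{\det H}.
\]
Moreover, $\int_A(f_n-f)\dd x\to0$, and
\[
\int_A(f_n-f)_+\dd x=\int\one_A(T^n)(1-q_n)_+\dd\nu,\qquad
\int\one_A(T^n)|1-q_n|\dd\nu\le\int_A|f_n-f|\dd x.
\]
Therefore $f_n\to f$ in $L^1(A)$ if and only if $\det H_n/\det H\to1$ in $\nu$-measure on $T^{-1}(A)$. It remains to show that the latter convergence implies that of $H_n$.

Monotone maps that converge locally in measure on $\R^d$ are locally uniformly bounded. So $T^n\to T$ in $L^1_{\rm loc}$, and the nonnegative matrix measures $D^2\phi_n$ converge vaguely to $D^2\phi$. Let $K\subset T^{-1}(A)$ be a compact set on which $H$ is continuous and positive definite and which carries none of the singular part of $D^2\phi$. Such sets exhaust $T^{-1}(A)$ up to a null set. Extend $H^{-1}|_K$ to a continuous nonnegative matrix field on $\R^d$. Upper semicontinuity of mass on compact sets then gives
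\[
\limsup_n\int_K\tr(H^{-1}H_n)\dd x\le d\,|K|.
\]
Choose $\delta_n\to0$ and $K_n\subset K$ with $|K\setminus K_n|\to0$ and $|\log\det(H^{-1}H_n)|\le\delta_n$ on $K_n$. Let $\ell_{n,i}>0$ be the eigenvalues of $H^{-1/2}H_nH^{-1/2}$. Then
\[
0\le\int_{K_n}\sum_{i=1}^d(\ell_{n,i}-1-\log\ell_{n,i})\dd x
\le\int_K\tr(H^{-1}H_n)\dd x-d\,|K_n|+\delta_n|K|.
\]
The upper limit of the right side is at most zero. So all $\ell_{n,i}$ tend to $1$ in measure on $K$.
\end{proof}

\begin{lemma}\label{lem:atoms}
Suppose that $\CF$ is closed under midpoints.
\begin{enumerate}
\item If $\nu\in\CF$ and $\mu$ lies in the $W_2$-closure of $\CF$, the interpolation $\mu_t$ from $\nu$ to $\mu$ lies in $\CF$ for $0\le t<1$.
\item Every level set of $F$ is null. Consequently, $D_\sigma>0$ a.e.\ for every $\sigma\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu\in\CF$ and dyadic $t$, the first claim follows by taking midpoints repeatedly. In general, approximate $\mu$ by members and $t$ by dyadic numbers. By (\ref{UI}), the interpolating densities converge weakly in $L^1$, so their limit is basic.

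Suppose that a level set $A$ has positive measure. Since $w$ is a.e.\ constant on $A$, we have $|A|<\infty$. Let $T=\nabla\phi$ be the Monge map from $\omega$ to its normalized restriction to $\R^d\setminus A$, and let $\Omega_t=\{f_t>0\}$. By (\ref{MA}),
\begin{equation}\label{supportformula}
\int_{\Omega_t}\zeta\dd x=\int\zeta(T_t(x))\det\big((1-t)I_d+tH(x)\big)\dd x,\qquad\zeta\in C_c(\R^d),\quad0\le t\le1.
\end{equation}
The Legendre transform $\phi^*$ is finite a.e.\ outside $A$, and hence everywhere by convexity. Thus $\phi$ is superlinear. Since
\[
\inner{T_t(x)}{x}\ge\min\{\norm{x}^2,\phi(x)-\phi(0)\},
\]
the integrand on the right of (\ref{supportformula}) vanishes outside a bounded set independent of $t$. The determinant is at most $\det(I_d+H)$, which is locally integrable by (\ref{supportformula}) at $t=1/2$. Dominated convergence shows that $t\mapsto\one_{\Omega_t}$ is weak-$*$ continuous in $L^\infty$.

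It follows that $|\Omega_t\cap A|$ is continuous on $[0,1]$. It equals $|A|$ at $t=0$ and $0$ at $t=1$. Since $\Omega_t$ is basic, it takes no other value, which is a contradiction. Finally, $F$ is a.e.\ constant on $\{D_\sigma=0\}$, so this set is null.
\end{proof}

\begin{lemma}\label{lem:osc}
Suppose that $\CF$ is closed under midpoints, and let $T$ be the Monge map between positive members $\nu=g\dd x$ and $\mu=f\dd x$. If $S$ is basic, then so is $T^{-1}(S)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:atoms}, $F_\#\mu$ has no atoms. So there are basic functions $\varepsilon_n$ with values $\pm1$ that are orthonormal in $L^2(\mu)$. Put
\[
f_n=c_nf\,\big(1+\tfrac12\varepsilon_n\one_S\big),
\]
where $c_n\to1$ is the normalizer. These are uniformly integrable densities of members of $\CF$, and they converge to $\mu$ in $W_2$. For every Borel set $A$, we have $\int_A|f_n-f|\dd x\to\frac12\mu(A\cap S)$. We use the notation of Lemma \ref{lem:stab}. Since $T$ is a.e.\ invertible, that lemma gives, for every Borel set $A'$,
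\begin{equation}\label{where}
H_n\to H\text{ in $\nu$-measure on }A'\quad\Longleftrightarrow\quad\nu\big(A'\cap T^{-1}(S)\big)=0.
\end{equation}

Fix $0<t<1$. Let $f_{n,t}$ and $f_t$ be the densities of $(T^n_t)_\#\nu$ and $(T_t)_\#\nu$. They are basic, and by (\ref{UI}) they satisfy the assumptions of Lemma \ref{lem:stab}. The corresponding Hessians are $(1-t)I_d+tH_n$ and $(1-t)I_d+tH$. Since $T_t$ is a.e.\ invertible, there is a Borel set $S_t\subset\{f_t>0\}$ such that
\[
(T_t)_\#\big(\one_{T^{-1}(S)}\,\nu\big)=\one_{S_t}f_t\dd x.
\]
Put $a_n=|f_{n,t}-f_t|$. A second application of Lemma \ref{lem:stab}, together with (\ref{where}), yields
\begin{equation}\label{wheret}
\int_Aa_n\dd x\to0\quad\Longleftrightarrow\quad|A\cap S_t|=0.
\end{equation}

Let $e=E\one_{\R^d\setminus S_t}$. Since $a_n$ is basic, $\int a_ne\dd x=\int_{\R^d\setminus S_t}a_n\dd x\to0$. Taking $A=\{e>\delta\}$ in (\ref{wheret}), for each $\delta>0$, shows that $e=0$ a.e.\ on $S_t$. On the other hand, the conditional expectation of an indicator is positive a.e.\ on the set itself, so $e>0$ a.e.\ outside $S_t$. Hence $S_t=\{e=0\}$ up to a null set, and $S_t$ is basic.

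As $t\to0$, the basic functions $\one_{S_t}f_t$ converge to $\one_{T^{-1}(S)}\,g$ narrowly, and so weakly in $L^1$ by (\ref{UI}). The limit is basic, and $g$ is basic and positive. This proves the claim.
\end{proof}

\begin{theorem}\label{thm:OT}
Let $F$ be admissible, and suppose that $\CF$ is closed under midpoints. Then the Monge map between two positive members satisfies $T_\#\kappa_x=\kappa_{T(x)}$ for a.e.\ $x$. Moreover,
\begin{equation}\label{iso}
W_2(\Mix\alpha,\Mix\beta)=\WW(\alpha,\beta),\qquad\alpha,\beta\in\PP(Y),
\end{equation}
and any two contour measures are joined by a geodesic that lies in $Y$.
\end{theorem}

\begin{proof}
Let $T$ send $\nu$ to $\mu$. By Lemma \ref{lem:osc}, applied to $T$ and to its inverse, $T$ is an isomorphism of probability spaces that matches the basic sets on the two sides. So $E(h\circ T)=(Eh)\circ T$ for bounded Borel $h$, which is the first claim. It gives
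\[
W_2(\nu,\mu)^2=\iint\norm{z-T(z)}^2\dd\kappa_x(z)\dd\nu(x)
\ge\int W_2(\kappa_x,\kappa_{T(x)})^2\dd\nu(x)\ge\WW(\kappa_\#\nu,\kappa_\#\mu)^2.
\]
With (\ref{mix}) and Proposition \ref{prop:balls}, this proves (\ref{iso}). Since $\PP(Y)$ is complete, $\Mix(\PP(Y))$ is the closure of $\CF$.

Given $\sigma,\tau\in Y$, approximate both by members. A subsequence of the midpoints converges to a midpoint of $\sigma$ and $\tau$, which has the form $\Mix\alpha$ with $\alpha\in\PP(Y)$. By (\ref{iso}),
\[
\int\big(W_2(\sigma,\eta)^2+W_2(\eta,\tau)^2\big)\dd\alpha(\eta)=\tfrac12W_2(\sigma,\tau)^2.
\]
Hence $\alpha$-almost every $\eta$ is a midpoint of $\sigma$ and $\tau$. A complete metric space with midpoints is geodesic.
\end{proof}

We next apply the theorem to the transport onto a single contour measure.

\begin{proposition}\label{prop:retract}
Under the assumptions of Theorem \ref{thm:OT}, let $\sigma\in Y$ and $D=D_\sigma$, and let $T=\nabla\phi$ be the Monge map from $\omega$ to $\sigma$.
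\begin{enumerate}
\item For a.e.\ $x$, we have $T_\#\kappa_x=\sigma$. Moreover, $E\norm{\Id-T}^2=D^2$ a.e.
\item For each $0\le t<1$ and a.e.\ $x$,
\[
\kappa_{T_t(x)}=(T_t)_\#\kappa_x,\qquad D(T_t(x))=(1-t)D(x),\qquad T(T_t(x))=T(x).
\]
\item The field $\one_{B_r(\sigma)}(\Id-T)$ is curl-free for each $r>0$. If $D\in L^\infty_{\rm loc}$, so is $D^2(\Id-T)$.
\item We have $|B_{sr}(\sigma)|\ge s^d|B_r(\sigma)|$ for $0<s\le1$. If equality holds for $s=1/2$ and all $r$, then $\sigma$ is a Dirac mass.
\end{enumerate}
\end{proposition}

\begin{proof}
By (\ref{iso}), $W_2(\omega,\sigma)^2=\int D^2\dd\omega$. Choose optimal couplings $\pi_x$ of $\kappa_x$ and $\sigma$ measurably. Then $\int\pi_x\dd\omega(x)$ is optimal, so $\pi_x=(\Id,T)_\#\kappa_x$ for a.e.\ $x$. This proves part 1.

For such $x$, the pair $(\phi,\phi^*)$ is optimal in the dual problem, so every optimal coupling of $\kappa_x$ and $\sigma$ is concentrated on $\partial\phi$. For a.e.\ $x$, the function $\phi$ is differentiable $\kappa_x$-a.e. The optimal coupling is then unique, and so is the geodesic. By Theorem \ref{thm:OT}, $(T_t)_\#\kappa_x\in Y$ for all $t\in[0,1]$.

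For part 2, put $\tau_x=(T_t)_\#\kappa_x$ and $\mu_t=(T_t)_\#\omega$. Lemma \ref{lem:atoms} gives $\mu_t\in\CF$, so $\Mix(\tau_\#\omega)=\mu_t=\Mix(\kappa_\#\mu_t)$. By (\ref{iso}), $\tau_\#\omega=\kappa_\#\mu_t$. Property (\ref{proper}) therefore shows that, for a.e.\ $x$, we have $\kappa_y=\tau_x$ for $\tau_x$-a.e.\ $y$. In other words, $\kappa_{T_t(z)}=\tau_x=\tau_z$ for $\kappa_x$-a.e.\ $z$. This is the first identity, and the second follows from it. By part 1, $T$ sends every member of $\CF$ to $\sigma$, so it is the Monge map from $\mu_t$ to $\sigma$. The coupling $(T_t,T)_\#\omega$ of these measures is optimal as well. Uniqueness gives the third identity.

For part 3, let $C$ be nondecreasing with $0\le C(r)\le r$, and put
\[
Q=T+\frac{C(D)}{D}(\Id-T).
\]
Since $D$ is constant $\kappa_x$-a.e., the measure $\eta_x=Q_\#\kappa_x$ lies in $Y$, at distance $C(D(x))$ from $\sigma$. The function $W_2(\cdot,\sigma)$ is $1$-Lipschitz on $Y$, and nondecreasing maps are optimal on the line. Hence
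\[
W_2(\omega,Q_\#\omega)^2=\WW(\kappa_\#\omega,\eta_\#\omega)^2\ge\int(D-C(D))^2\dd\omega=\int\norm{\Id-Q}^2\dd\omega.
\]
So $Q$ is a Monge map and is curl-free. Take $C(r)=r/2+\epsilon r\theta(r)$, with $\theta\in C^1_c(0,\infty)$ and $\epsilon>0$ small. We find that $\theta(D)(\Id-T)$ is curl-free. Both claims follow by dominated convergence.

For part 4, put $s=1-t$. Let $G$ be the gradient of the Legendre transform of $s\norm{x}^2/2+t\phi$. It is Lipschitz on $\R^d$, its derivative is symmetric with $0\le\nabla G\le s^{-1}I_d$, and $G\circ T_t=\Id$ a.e. By part 2, $B_r(\sigma)\subset G(B_{sr}(\sigma))$ up to a null set. The area formula gives
\[
|B_r(\sigma)|\le\int_{B_{sr}(\sigma)}\det\nabla G\dd x\le s^{-d}|B_{sr}(\sigma)|.
\]
If equality holds for $s=1/2$ and all $r$, then $\nabla G=2I_d$ a.e.\ on $\R^d$. Thus $G(z)=2z-o$ for some point $o$, and $T=o$ a.e.
\end{proof}

\section{Wasserstein barycenter of contoured distributions}\label{sec4}

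We now identify the families that are closed under barycenters. Throughout this section, $d\ge2$.

\begin{definition}[Laplacian algebra \cite{MR1}]
A unital subalgebra $\mathcal A\subset\R[x_1,\dots,x_d]$ is \emph{Laplacian} if $\norm{x}^2\in\mathcal A$ and $\Delta\mathcal A\subset\mathcal A$.
\end{definition}

Two more lemmas are needed. The first produces a center. It uses both $d\ge2$ and the infinite volume of $\R^d$.

\begin{lemma}\label{lem:center}
If $\CF$ is closed under midpoints, then $Y$ contains a Dirac mass.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Since $Y$ is geodesic, (\ref{moment}) shows that every minimizing sequence for $M$ on $Y$ is Cauchy. Let $\sigma$ be the minimizer, and define
\[
a(\tau)=M(\tau)-M(\sigma)-W_2(\tau,\sigma)^2,\qquad\tau\in Y.
\]
Along a geodesic $(\tau_s)$ in $Y$ from $\sigma$ to $\tau$, formula (\ref{moment}) gives $a(\tau_s)=s\,a(\tau)$. Since $M(\tau_s)\ge M(\sigma)$ for small $s$, we have $a\ge0$. Take $T$ and $D$ as in Proposition \ref{prop:retract}, and write $B_r=B_r(\sigma)$ and $V(r)=|B_r|$. Part 1 of that proposition gives
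\begin{equation}\label{inner}
E\inner{\Id}{\Id-T}(x)=D(x)^2+\tfrac12a(\kappa_x).
\end{equation}

\textbf{Step 2.} We prove that, for every $r>0$,
\begin{equation}\label{volume}
\int_{B_r}\big(2D^2+a(\kappa_x)\big)\dd x=d\int_{B_r}(r^2-D^2)\dd x.
\end{equation}
The field $v=\one_{B_r}(\Id-T)$ is locally bounded and curl-free, so $v=\nabla u$ with $u$ locally Lipschitz. We have $\int\norm{v}^2\dd x\le r^2V(r)$. By Proposition \ref{prop:balls} and the Cauchy--Schwarz inequality, $(1+\norm{x})v\in L^1$.

As $L\to\infty$, the functions
\[
u(x)-u(Lx)=-\int_1^L\inner{x}{v(sx)}\dd s
\]
converge in $L^1$ to a function $U$. Indeed, the $L^1$ norm of $x\mapsto\inner{x}{v(sx)}$ is a constant times $s^{-d-1}$. The same change of variables gives $\int U\dd x=-\frac1d\int\inner{x}{v}\dd x$. The gradients $v(x)-Lv(Lx)$ converge to $v$ in $L^1$, because the second term has norm $L^{1-d}\norm{v}_{L^1}$ and $d\ge2$. So $U-u$ is constant, and we may assume that
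\begin{equation}\label{intu}
u\in L^1,\qquad\int u\dd x=-\frac1d\int_{B_r}\inner{x}{x-T(x)}\dd x.
\end{equation}

For each $t<1$, the measure $(T_t)_\#\omega$ is absolutely continuous. Part 2 of Proposition \ref{prop:retract} therefore gives
\[
\nabla u(T_t(x))=\one_{\{(1-t)D(x)\le r\}}\,(1-t)(x-T(x))\quad\text{for a.e.\ }x.
\]
By Fubini's theorem, we can integrate along almost every segment $[x,T(x)]$:
\[
u(x)-u(T(x))=\tfrac12\min\{1,r/D(x)\}^2\,\norm{x-T(x)}^2.
\]
Applying $E$ shows that $u\in L^1(\sigma)$ and $Eu=\int u\dd\sigma+\frac12\min\{D,r\}^2$. This function is integrable, and it is constant on $\R^d\setminus B_r$, which has infinite measure. So the constant is zero, and $Eu=-\frac12(r^2-D^2)_+$. Now (\ref{volume}) follows from (\ref{inner}) and (\ref{intu}).

\textbf{Step 3.} We show that $a=0$. Suppose that $a(\tau)>0$, and put $\ell=W_2(\sigma,\tau)$. The function $a$ is Lipschitz on bounded subsets of $Y$, and $a(\tau_s)=s\,a(\tau)$. Hence there is $\epsilon\in(0,\ell)$ such that, for all $0<s\le1$,
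\[
a(\kappa_x)\ge\tfrac12s\,a(\tau)\quad\text{for a.e.\ }x\in B_{\epsilon s}(\tau_s).
\]
We have $B_{\epsilon s}(\tau_s)\subset B_{2\ell s}(\sigma)\subset B_{3\ell s}(\tau_s)$. Part 4 of Proposition \ref{prop:retract}, applied to $\tau_s$, gives $|B_{\epsilon s}(\tau_s)|\ge(\epsilon/3\ell)^dV(2\ell s)$. Since $a\ge0$, identity (\ref{volume}) with $r=2\ell s$ yields
\[
\tfrac12s\,a(\tau)\,(\epsilon/3\ell)^d\le4d\ell^2s^2.
\]
This is false for small $s$.

\textbf{Step 4.} Put $h(r)=\int_{B_r}(r^2-D^2)\dd x=\int_0^r2sV(s)\dd s$. With $a=0$, identity (\ref{volume}) reads $(d+2)h(r)=2r^2V(r)$. So $rh'=(d+2)h$, and $V(r)=cr^d$. By the equality case in Proposition \ref{prop:retract}, $\sigma$ is a Dirac mass.
\end{proof}

\begin{lemma}\label{lem:lip}
Suppose that $\CF$ is closed under midpoints and that $\delta_0\in Y$. Then $\norm{x}$ is basic, $E$ commutes with dilations, and $x\mapsto\kappa_x$ agrees a.e.\ with a $1$-Lipschitz map from $\R^d$ to $Y$.
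\end{lemma}

\begin{proof}
We use the following observation twice. If $h\in L^1_{\rm loc}$ and $h(x)x$ is curl-free, then $(x_i\partial_j-x_j\partial_i)h=0$ for all $i,j$. Since $d\ge2$, this means that $h$ is radial.

Apply Proposition \ref{prop:retract} to $\sigma=\delta_0$, for which $T=0$. Part 2 says that $\kappa_{sx}=(s\Id)_\#\kappa_x$ a.e.\ for each $0<s\le1$, and hence for each $s>0$. So $E$ commutes with dilations, and $D_{\delta_0}$ is homogeneous of degree one. By part 3, $D_{\delta_0}$ is radial. It is therefore a positive multiple of $\norm{x}$, and $\norm{x}$ is basic. Thus almost every $\kappa_x$ is carried by a sphere centered at $0$. By closure, each $\sigma\in Y$ is carried by the sphere of radius $M(\sigma)^{1/2}$.

Now take any $\sigma\in Y$, with its Monge map $T=\nabla\phi$, and normalize $\phi(0)=0$. For $s>0$, the map $x\mapsto T(sx)$ is the gradient of a convex function. It sends almost every $\kappa_x$ to $T_\#\kappa_{sx}=\sigma$, and so it sends $\omega$ to $\sigma$. By uniqueness it equals $T$. Hence $\phi$ is homogeneous of degree one, and $\inner{x}{T(x)}=\phi(x)$. The function $\bar\phi=E\phi$ is also homogeneous of degree one and is bounded by a multiple of $\norm{x}$. Moreover,
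\[
D_\sigma^2=\norm{x}^2-2\bar\phi+M(\sigma).
\]

By Proposition \ref{prop:retract}, the field $D_\sigma^2\,(x-\nabla\phi)$ is curl-free. It is a sum of homogeneous fields of degrees $0,1,2,3$. Dilations preserve curl-free fields, so each of the four is curl-free. The one of degree two is
\[
-2\bar\phi\,x-\norm{x}^2\nabla\phi=2(\phi-\bar\phi)\,x-\nabla\big(\norm{x}^2\phi\big).
\]
So $\phi-\bar\phi$ is radial, and hence basic. Since $E(\phi-\bar\phi)=0$, we conclude that $\phi=\bar\phi$.

Every $y\in\supp\sigma$ is a limit of gradients of $\phi$, so $\inner{x}{y}\le\phi(x)$ for all $x$. For a.e.\ $x$, equality is attained at $y=T(x)\in\supp\sigma$. Therefore
\[
D_\sigma(x)=\dist(x,\supp\sigma)\quad\text{a.e.}
\]
Let $\sigma$ run through a countable dense subset of $Y$. For $x,y$ outside a null set, we obtain
\[
W_2(\kappa_x,\kappa_y)=\sup_\sigma|D_\sigma(x)-D_\sigma(y)|\le\norm{x-y}.
\]
Since $Y$ is complete, the map extends to $\R^d$.
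\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $F:\R^d\to\R^k$ be a Borel map such that $\CF$ has a member with an a.e.\ positive density. The following are equivalent.
\begin{enumerate}
\item The midpoint of any two members of $\CF$ belongs to $\CF$.
\item For all $\mu_1,\dots,\mu_N\in\CF$, all $m_1,\dots,m_N\in\R^d$ and all weights $\lambda_j$, the barycenter of the translates of $\mu_j$ by $m_j$ is the translate of a member of $\CF$ by $\sum_j\lambda_jm_j$.
\item If $\mu\in\CF$ and $t>0$, then $\mu*\gamma_t\in\CF$.
\item For all contour measures $\sigma$ and $\tau$, we have $W_2(\sigma,\tau)=\dist(\supp\sigma,\supp\tau)$.
\item There are a point $o\in\R^d$ and homogeneous polynomials $P_1,\dots,P_l$ generating a Laplacian algebra, such that $\CF$ consists exactly of the measures in $\PP(\R^d)$ of the form
\[
\rho\big(P_1(x-o),\dots,P_l(x-o)\big)\dd x.
\]
\end{enumerate}
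\end{theorem}

\begin{proof}
Clearly $2\Rightarrow1$. We prove $1\Rightarrow5\Rightarrow3\Rightarrow4\Rightarrow2$.

\textbf{Step 1: $1\Rightarrow5$.} By Lemma \ref{lem:center}, we may translate so that $\delta_0\in Y$. We use the Lipschitz version of $\kappa$ from Lemma \ref{lem:lip}. Let $f\in C_c^\infty$. Integrating Taylor's formula against an optimal coupling of $\kappa_x$ and $\kappa_y$ gives
\[
|Ef(y)-Ef(x)|\le\big(E\norm{\nabla f}^2(x)\big)^{1/2}\norm{x-y}+C_f\norm{x-y}^2.
\]
So $Ef$ is Lipschitz and $\norm{\nabla Ef}^2\le E\norm{\nabla f}^2$ a.e.

Since $\gamma_1$ is basic, $E$ is an orthogonal projection in $L^2(\gamma_1)$. Put $\mathcal D(f,h)=\int\inner{\nabla f}{\nabla h}\gamma_1\dd x$. By density, $E$ maps the Gaussian Sobolev space $H^1(\gamma_1)$ to itself, and $\mathcal D(Ef,Ef)\le\mathcal D(f,f)$ there. Applying this inequality to $Ef+s(h-Eh)$ for all real $s$ gives $\mathcal D(Ef,h-Eh)=0$. Hence
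\[
\mathcal D(Ef,h)=\mathcal D(Ef,Eh)=\mathcal D(f,Eh).
\]
It follows that $E$ preserves each eigenspace of the Ornstein--Uhlenbeck operator $\Delta-\inner{x}{\nabla}$. These eigenspaces are spanned by the Hermite polynomials of a given degree. So $E$ maps polynomials to polynomials and commutes with this operator on them. As $E$ also commutes with dilations, it preserves homogeneous degrees and commutes with $\Delta$. Thus the basic polynomials form a graded Laplacian algebra $\mathcal A=E\,\R[x_1,\dots,x_d]$.

Finite generation follows from Hilbert's argument, as in \cite{LR}. Consider the ideal of $\R[x_1,\dots,x_d]$ generated by the homogeneous elements of $\mathcal A$ of positive degree. Finitely many of them, say $P_1,\dots,P_l$, generate it. If $p\in\mathcal A$ is homogeneous of positive degree, then $p=\sum_iq_iP_i=\sum_i(Eq_i)P_i$, with $q_i$ homogeneous of smaller degree. By induction, $\mathcal A=\R[P_1,\dots,P_l]$.

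Polynomials are dense in $L^2(\gamma_1)$, so $\mathcal A$ is dense in its basic subspace. Therefore a function is basic exactly when it is a.e.\ a Borel function of $P=(P_1,\dots,P_l)$.

\textbf{Step 2: $5\Rightarrow3$.} We may take $o=0$ and $F=P$. Let $\mathcal A=\R[P_1,\dots,P_l]$. We first show that the functions $p\gamma_1$, $p\in\mathcal A$, are dense in the basic subspace of $L^1$. By duality, it is enough to show that a bounded basic function $h$ annihilating all of them is zero.

For $p\in\mathcal A$, consider the image of the signed measure $hp\gamma_1\dd x$ under $x\mapsto\norm{x}^2$. It has an exponential moment, and all its moments vanish because $p\norm{x}^{2j}\in\mathcal A$. So it is zero, and $\int_{\norm{x}\le r}hp\gamma_1\dd x=0$ for every $r$. The image of this ball under $P$ is compact, and $h$ is a function of $P$. The Weierstrass theorem now gives $h=0$ on every ball.

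A direct Gaussian computation gives
\[
\big((p\gamma_1)*\gamma_t\big)(x)=\gamma_{1+t}(x)\,\big(e^{s\Delta}p\big)\Big(\frac{x}{1+t}\Big),\qquad s=\frac{t}{2(1+t)}.
\]
The exponential is a finite sum, and $\mathcal A$ is stable under $\Delta$ and dilations. So the right side is basic. Since convolution is continuous on $L^1$, condition 3 follows.

\textbf{Step 3: $3\Rightarrow4$.} Put $A=B_r(\sigma)$ and $B=B_r(\tau)$. Let $\pi_t$ be the probability measure with density proportional to
\[
\one_A(x)\one_B(y)\gamma_t(x-y).
\]
Its marginals have densities proportional to $\one_A(\one_B*\gamma_t)$ and $\one_B(\one_A*\gamma_t)$, which are basic by condition 3. By Proposition \ref{prop:balls}, they lie within distance $r$ of $\sigma$ and $\tau$, respectively. Thus
\[
W_2(\sigma,\tau)\le2r+\Big(\int\norm{x-y}^2\dd\pi_t\Big)^{1/2}.
\]
By Laplace's principle, the last term tends to the essential infimum of $\norm{x-y}$ on $A\times B$ as $t\to0$.

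The measure $\sigma$ is the limit of the uniform laws on $B_{r'}(\sigma)\subset A$ as $r'\to0$. So every open set meeting $\supp\sigma$ meets $A$ in positive measure, and likewise for $\tau$ and $B$. The essential infimum is therefore at most $\dist(\supp\sigma,\supp\tau)$. Letting $r\to0$ gives one inequality in condition 4. The other holds for any two measures.

\textbf{Step 4: $4\Rightarrow2$.} By Remark \ref{rem:ac}, we may take all $m_j=0$, and the barycenter $\mu$ has a density $f$. By (\ref{proper}), $x\in\supp\kappa_x$ for a.e.\ $x$. So condition 4 makes $\kappa$ a $1$-Lipschitz map on a set of full measure. Put $\bar\mu=\Mix(\kappa_\#\mu)=(Ef)\dd x$. Then $\bar\mu\in\CF$, and (\ref{mix}) gives
\[
W_2(\bar\mu,\mu_j)\le\WW(\kappa_\#\mu,\kappa_\#\mu_j)\le W_2(\mu,\mu_j)\quad\text{for every }j.
\]
By uniqueness of the barycenter, $\mu=\bar\mu$.
\end{proof}

For contours given by one Lipschitz function, we obtain a converse to the radial theorem of \cite{CZ}.

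\begin{corollary}\label{cor:scalar}
Let $d\ge2$, and let $F:\R^d\to\R$ be admissible and locally Lipschitz. Then $\CF$ is closed under midpoints if and only if it is the family of radially contoured distributions with some fixed center. In particular, if $F$ is a norm, this happens only for multiples of $\norm{\cdot}$.
\end{corollary}

\begin{proof}
The algebra $\R[\norm{x}^2]$ is Laplacian, which gives sufficiency. Conversely, take the algebra $\mathcal A$ of condition 5, with $o=0$, and let $p\in\mathcal A$. Then $p$ is a.e.\ a function of $F$. By the coarea formula, $p$ is $\mathcal H^{d-1}$-a.e.\ constant on almost every level set of $F$. These sets are rectifiable with normal $\nabla F$. Hence $\nabla p$ is parallel to $\nabla F$ a.e.\ on $\{\nabla F\ne0\}$, a set of positive measure since $F$ is not constant.

The same holds for $\norm{x}^2\in\mathcal A$. So the polynomials $x_i\partial_jp-x_j\partial_ip$ vanish on a set of positive measure, and hence identically. Thus every element of $\mathcal A$ is radial, and $\CF$ is the radial family.
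\end{proof}

\section{Examples and counterexamples}\label{sec5}

The invariant polynomials of a compact group $G\subset O(d)$ form a Laplacian algebra. The corresponding family consists of the $G$-invariant densities, whose closure also follows from uniqueness of the barycenter. The next example, built on the Clifford systems of \cite{FKM,Radeschi}, shows that there are other closed families.

\begin{example}\upshape
Let $C_0,\dots,C_m$ be symmetric $d\times d$ matrices with $C_iC_j+C_jC_i=2\delta_{ij}I_d$, and put $P_i(x)=\inner{C_ix}{x}$. Then $\Delta P_i$ is constant, and
\[
\inner{\nabla P_i}{\nabla P_j}=4\delta_{ij}\norm{x}^2,\qquad\inner{\nabla P_i}{\nabla\norm{x}^2}=4P_i.
\]
By the chain rule, $\R[\norm{x}^2,P_0,\dots,P_m]$ is Laplacian. So the distributions
\[
\rho\big(\norm{x}^2,\inner{C_0x}{x},\dots,\inner{C_mx}{x}\big)\dd x
\]
are closed under barycenters. For $d=16$ and $m=8$, the contours other than the origin are $7$-spheres, the dilated fibers of the octonionic Hopf fibration. In this case the $C_i$ generate the full matrix algebra. An isometry preserving every member is orthogonal and commutes with each $C_i$, so it is $\pm I_{16}$. The family is therefore not the set of invariant densities of any group of isometries.
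\end{example}

The last two examples show that both hypotheses of Theorem \ref{thm:main} are needed.

\begin{example}\upshape
Let $d=1$ and $F(x)=\max\{x,-2x\}$, which is admissible. Let $q$ be the quantile function of $F$ under a member $\mu$. The quantile function $Q$ of $\mu$ is given by
\[
Q\Big(\frac{1+2u}{3}\Big)=q(u),\qquad Q\Big(\frac{1-u}{3}\Big)=-\frac{q(u)}2,\qquad0<u<1.
\]
These relations are linear and characterize the members among absolutely continuous laws in $\PP(\R)$. Barycenters on the line average quantile functions, so $\CF$ is closed under them. The contour measures are $\frac23\delta_r+\frac13\delta_{-r/2}$. Two of them are at Wasserstein distance $\frac{\sqrt3}2|r-r'|$, while their supports are at distance at most $\frac12|r-r'|$. So condition 4 fails.
\end{example}

\begin{example}\label{eg:packing}\upshape
Let $d\ge2$. We borrow the geometry of Hashin's sphere assemblage \cite{Hashin}. Fill the unit cube, up to a null set, with disjoint closed balls with centers $c_j$ and radii $r_j$. Put $F(x)=\norm{x-c_j}/r_j$ on the $j$th ball and $F=2$ elsewhere. Every member of $\CF$ vanishes outside the cube. It consists of rescaled copies of one radial law on the unit ball, with masses proportional to $r_j^d$.

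Take two members. The Monge map between their radial laws is $C(\norm{x})x/\norm{x}$, with $C:[0,1]\to[0,1]$ nondecreasing. Set $C(s)=s$ for $s>1$, and put
\[
u(x)=\int_1^{\norm{x}}(C(s)-s)\dd s,\qquad
\Phi(x)=\frac{\norm{x}^2}2+\sum_jr_j^2\,u\Big(\frac{x-c_j}{r_j}\Big).
\]
The function $\norm{x}^2/2+u$ is convex, and $u$ vanishes outside the unit ball. If the series is truncated, the resulting function is locally convex, hence convex. The series converges uniformly, so $\Phi$ is convex. Thus $\nabla\Phi$ is the Monge map between the two members, and it performs the same radial transport in each ball. The whole McCann interpolation stays in $\CF$.

This family contains the uniform law on the cube, yet its contours are infinite unions of spheres and are not algebraic. So positivity on $\R^d$ cannot be replaced by positivity on a convex body.
\end{example}

\section{Conclusion and discussion}\label{sec6}

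For $d\ge2$, we have characterized the families with fixed contours, a free generator and a positive member that are closed under Wasserstein barycenters. Up to translation, they are the families defined by Laplacian algebras. Closure can thus be tested on midpoints alone, or by the linear operation of Gaussian smoothing. In each such family, formula (\ref{iso}) reduces optimal transport to the space of contours, with the Euclidean distance between contours as ground metric. For concentric spheres this space is a half-line, and one recovers the radial formulas of \cite{CRT,CZ}.

Theorem \ref{thm:main} is a characterization and does not provide an explicit list. By \cite{MR1,MR2}, listing all Laplacian algebras amounts to classifying the manifold submetries of spheres, which we do not attempt. We have also not treated families confined to a proper subset of $\R^d$, weighted reference measures, or curved spaces. Example \ref{eg:packing} shows that further families appear on bounded domains. Its space of contours is an interval, and we do not know whether this is true of every non-equidistant example on a convex body.

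\end{document}
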